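# The value of continuous variables in the hierarchy of relaxations for mixed-integer zero–one programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reformulation-linearization technique (RLT) of Sherali and Adams reaches the convex hull of a bounded mixed-integer linear problem with $n$ binary variables by level $n$, however many continuous variables are present. We ask how many levels can be saved by adding $m$ continuous variables without changing the linear programming relaxation. For proofs of infeasibility, we show that level $d$ with the added variables is always matched by level $(m+1)d$ without them. Consequently, the best formulation with $m$ added variables, and with no limit on its number of constraints, reaches the convex hull at level exactly $\lceil n/(m+1)\rceil$ in the worst case. For optimization the answer is different. In the worst case, matching level $d$ of a formulation with one added variable requires level $2$ if $d=1$, level $\Theta(\log n)$ if $d=2$, and level $\Theta(n)$ if $d\ge3$. Moreover, one added variable can make a fixed level exact on pure zero–one problems for which level $n^{o(1)}$ has integrality ratio $n^{1-o(1)}$.

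*Key words:* Mixed-integer zero–one problems; Reformulation-linearization technique; Extended formulations; Projection; Barycentric coordinates

## 1. Introduction

Sherali and Adams [12] extended their hierarchy of relaxations from pure to mixed-integer zero–one problems. At level $d$, the constraints are multiplied by factors of degree $d$ in the $n$ binary variables and are then linearized. Level $n$ gives the convex hull of feasible solutions. The continuous variables never act as multipliers, and their number does not enter this bound. They nevertheless affect the intermediate levels, since two formulations with equivalent linear programming relaxations can produce different hierarchies. The present paper asks how many levels a continuous variable is worth. Equivalently, how many levels can be lost by projecting such a variable out before applying the technique?

We first show that if level $d$ detects infeasibility, then level $(m+1)d$ still does so after any $m$ continuous variables have been projected out. Eliminating the variables one at a time would give the factor $2^m$. We obtain $m+1$ by eliminating them simultaneously through a determinantal identity. This factor is best possible, and it yields a sharp form of the convex hull theorem of [12]: when $m$ continuous variables may be added, the worst-case level drops from $n$ to exactly $\lceil n/(m+1)\rceil$.

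One might expect the same factor to govern the relaxations themselves. Let $\Lambda(n,m,d)$ be the least level that, after $m$ continuous variables are projected out, is always at least as tight as level $d$ was before. We prove the following.

| Level | Variables projected out | $\Lambda(n,m,d)$ |
|---|---|---|
| $d=1$ | $m\ge1$ | $\min\{m+1,n\}$ |
| $d=2$ | $m=1$ | $\Theta(\log n)$ |
| $d\ge3$ | $m\ge1$ | $\Theta(n)$ |

Thus a single continuous variable, which can at most halve the level needed to prove infeasibility, can reduce the level needed to reach the convex hull from $\Omega(n)$ to three. The case $d=2$, $m\ge2$ is not settled here.

The closest earlier work is that of Bodur, Dash and Günlük [4]. They showed that cuts can be stronger in an extended formulation, and that $n-1$ added variables suffice to make the zero–one split closure, and hence the first RLT level, integral. The upper bound $\lceil n/(m+1)\rceil$ is a simple extension of their result. Our main contributions are the matching lower bound, which holds for every formulation, and the two comparisons above. We know of no earlier results of this kind for general $d$. The same authors [5] reach the convex hull in $\lceil n/2\rceil$ rounds by a different device, namely split cuts in a lifted space.

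Several of our tools are borrowed. The determinantal identity is a form of the linear precision property of the Wachspress coordinates of a polytope, as constructed by Warren [14]. We prove it directly because we need it for degenerate configurations. Tawarmalani [13] has used barycentric coordinates on the feasible region to build hierarchies, whereas ours live on a cone of multipliers. The linear separation uses the pigeonhole lower bound of Alekhnovich and Razborov [1], in the form given by Mikša and Nordström [11]. The integrality ratio uses a theorem of Göös et al. [8].

Section 2 fixes the notation. Section 3 proves the elimination theorem, and Section 4 determines the worst-case level. Section 5 gives the upper bounds at levels one and two, and Section 6 gives the separations. Section 7 treats semidefinite multipliers and states the remaining question.

## 2. Relaxations, liftings and certificates

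Let $P$ be a polytope in the variables $(x,u)$, all lying in $[0,1]$. Here $x=(x_1,\dots,x_n)$, $n\ge1$, is to be binary, and $u$ is a possibly empty vector of continuous variables. Write
$$P_I=\operatorname{conv}\{(x,u)\in P: x\text{ binary}\}.$$
Identities between polynomials are understood to hold for binary $x$ and arbitrary values of the continuous variables.

A *literal* is $x_j$ or $1-x_j$. A *factor of degree $d$* is a product of $d$ literals on distinct variables, the empty product being $1$. A product of factors is zero or a factor. A *junta of degree $d$* is a nonnegative combination of factors of degree at most $d$. Every nonnegative function of at most $d$ binary variables is such a junta.

Let $g_r\ge0$ be the inequalities defining $P$, including the bounds. A solution of the level-$d$ relaxation of [12] is a linear functional $L$ satisfying
$$L(1)=1,\qquad L(Fg_r)\ge0\quad\text{for all } r \text{ and all factors } F \text{ of degree } d. \tag{1}$$
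Let $R_d(P)$ be the set of the resulting points $(L(x),L(u))$, with $R_d=R_n$ for $d>n$. By [12, Sections 3 and 4], these polytopes decrease from $R_0(P)=P$ to $R_n(P)=P_I$, and
$$R_d(P)\subseteq\operatorname{conv}\{(x,u)\in P: x_j\in\{0,1\}\text{ for } j\in B\}\quad\text{whenever }|B|\le d. \tag{2}$$
The *rank* of $P$ is the least $d$ with $R_d(P)=P_I$.

An affine function is *valid* for a set if it is nonnegative there. A *level-$d$ certificate* of $c$ over $P$ is an identity
$$c=\sum_i F_ig_i, \tag{3}$$
where the $F_i$ are factors of degree at most $d$ and the $g_i$ are affine functions valid for $P$.

**Lemma 2.1.** *An affine function is valid for $R_d(P)$ if and only if it has a level-$d$ certificate over $P$. The $g_i$ may be taken to be nonnegative multiples of the defining functions $g_r$. In particular, $R_d(P)=\emptyset$ if and only if $-1$ has a level-$d$ certificate.*

**Proof.** We may assume $d\le n$. The constant $1=x_1+(1-x_1)$ lies in the cone of the $g_r$. By Farkas' lemma, so does every function valid for $P$. (If $P=\emptyset$, then $-1$ lies in this cone, and the bounds supply every other affine function.) A factor of lower degree is a sum of factors of degree $d$. Hence the right-hand sides of (3) form the cone generated by the products in (1). The same application of Farkas' lemma to (1) completes the proof. □

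An *$m$-lifting* of $P$, for $m\ge1$, is a polytope $Q$ in the variables $(x,u,y)$, with $y\in[0,1]^m$ continuous, whose projection onto $(x,u)$ is $P$. We write $\operatorname{proj}$ for this projection. The functions valid for $P$ are exactly those valid for $Q$ that do not involve $y$, so $\operatorname{proj}R_d(Q)\subseteq R_d(P)$. For the reverse comparison, define $\Lambda(n,m,d)$ to be the least $D$ such that
$$R_D(P)\subseteq\operatorname{proj}R_d(Q)$$
for every $P$ with $n$ binary variables and every $m$-lifting $Q$ of $P$.

Clearly $\Lambda\le n$, and $\Lambda$ is nondecreasing in $m$ and $d$. Adding an unconstrained binary variable replaces $R_d(P)$ by $R_d(P)\times[0,1]$, as one sees by setting that variable to $0$ and to $1$ in a certificate. Examples may therefore be padded to any larger $n$.

**Example 2.2.** Let $P$ be the convex hull of the midpoints of the four sides of the unit square. Then $P_I=\emptyset$, while $(\frac12,\frac12)\in R_1(P)$. The constraints
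$$y\le2x_1,\qquad y\le2-2x_1,\qquad 1-y\le2x_2,\qquad 1-y\le2-2x_2,$$
with the bounds, define a $1$-lifting $Q$. Multiplying them by $1-x_1$, $x_1$, $1-x_2$ and $x_2$, respectively, and adding gives $1\le0$. Hence $R_1(Q)=\emptyset$.

## 3. Eliminating continuous variables from proofs of infeasibility

The main result of this section is that projecting out $m$ variables multiplies the level of an infeasibility proof by at most $m+1$. We begin with the identity on which it rests.

Let $b_i\in\mathbb R^m$, $i\in I$, be finitely many vectors, with $|I|\ge m+1$. For an $m$-element set $B\subseteq I$, put $\Delta(B)=|\det(b_i:i\in B)|$. For $p\in\mathbb R^I$ and $B\subseteq I$, put $p^B=\prod_{i\in B}p_i$.

**Lemma 3.1.** *There is a family $\mathcal C$ of $(m+1)$-element subsets of $I$ with the following properties.*

(a) *$\sum_{i\in C}\Delta(C-i)\,b_i=0$ for every $C\in\mathcal C$.*

(b) *$\mathcal C$ contains every $(m+1)$-element set $C$ for which $0$ is interior to $\operatorname{conv}\{b_i:i\in C\}$.*

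(c) *If $\sum_ip_ib_i=0$, then*
$$H_i(p)=\sum_{C\in\mathcal C:\ i\in C}\Delta(C-i)\,p^{C-i}$$
*has the same value for all $i\in I$.*

**Proof.** Choose configurations $(b_i^t)$ converging to $(b_i)$ in each of which any $m$ vectors are linearly independent. Passing to a subsequence, assume that the sign of each $m\times m$ determinant does not depend on $t$. Let $\mathcal C$ consist of the $(m+1)$-element sets $C$ for which $0$ is interior to $\operatorname{conv}\{b^t_i:i\in C\}$. This condition depends only on the signs, and hence not on $t$. Cramer's rule gives (a) for the perturbed vectors and their determinants, and (a) follows in the limit. Property (b) holds because its hypothesis survives small perturbations.

To prove (c), fix $t$ and let $K_B$ be the cone generated by $b_i^t$, $i\in B$. Call the span of $m-1$ perturbed vectors a *wall*. Distinct index sets give distinct walls. For $\theta$ on no wall, define
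$$H(\theta)=\sum_{|B|=m,\ \theta\in K_B}\Delta(B)\,p^B,$$
where $\Delta$ still refers to the unperturbed vectors. We claim that $H$ is constant.

Any two such points are joined by a path that crosses the walls one at a time. Suppose that it crosses the wall of $A$, $|A|=m-1$, at $\zeta$. If $\zeta\notin K_A$, no cone $K_B$ is entered or left. Otherwise $\zeta$ lies in the relative interior of $K_A$. The path then enters the cones $K_{A+j}$ with $b_j^t$ on one side of the wall, and leaves those with $b_j^t$ on the other side. By the choice of signs,
$$\Delta(A+j)=\operatorname{sign}\det(b_A^t,b_j^t)\cdot\det(b_A,b_j).$$
Hence $H$ changes by
$$\pm p^A\sum_{j\notin A}p_j\det(b_A,b_j)=\pm p^A\det\Big(b_A,\sum_{j\in I}p_jb_j\Big)=0,$$
which proves the claim.

Finally, take $\theta$ close to $-b_i^t$. If $i\in B$, then $\theta\notin K_B$. If $i\notin B$, all coordinates of $-b_i^t$ in the basis $B$ are nonzero, and they are all positive exactly when $B+i\in\mathcal C$. Thus $H(\theta)=H_i(p)$, and (c) follows. □

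**Theorem 3.2.** *Let $Q$ be an $m$-lifting of $P$. If $R_d(Q)=\emptyset$, then $R_{(m+1)d}(P)=\emptyset$.*

**Proof.** Take a level-$d$ certificate of $-1$ over $Q$. Add to it the $m+1$ valid functions
$$\frac{y_1}{2m},\ \dots,\ \frac{y_m}{2m},\ \frac{m-\sum_ky_k}{2m},$$
each with the factor $1$. Their sum is $\frac12$, so we obtain
$$-\tfrac12=\sum_{i\in I}F_ig_i. \tag{4}$$
Let $C_0\subseteq I$ index the added terms, and let $b_i\in\mathbb R^m$ be the vector of $y$-coefficients of $g_i$. Comparing these coefficients in (4) gives $\sum_iF_i(x)b_i=0$ for every binary $x$.

Apply Lemma 3.1 with $p_i=F_i(x)$, noting that $\mathcal C$ does not depend on $x$. Let $h(x)$ be the common value in (c). By (b), $C_0\in\mathcal C$. Computing $h$ from an index $i\in C_0$ shows that
$$h=\gamma+\sigma,$$
where $\gamma=\Delta(C_0-i)>0$ and $\sigma$ is a junta of degree $md$.

For $C\in\mathcal C$, put $g_C=\sum_{i\in C}\Delta(C-i)g_i$. This function is valid for $Q$, and by (a) it does not involve $y$. It is therefore valid for $P$. Exchanging the order of summation and using (c) and (4),
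$$\sum_{C\in\mathcal C}\Big(\prod_{j\in C}F_j\Big)g_C=\sum_{i\in I}F_i\,g_i\,h=-\frac h2 .$$
Adding $\sigma/2$ to both sides gives a level-$(m+1)d$ certificate of $-\gamma/2$ over $P$. Lemma 2.1 completes the proof. □

It follows that a bound obtained from a lifting can always be recovered without it, provided that the objective function is imposed as a constraint.

**Corollary 3.3.** *Let $Q$ be an $m$-lifting of $P$, and suppose that the linear function $c(x,u)$ exceeds $\beta$ throughout $R_d(Q)$. Then $R_{(m+1)d}(P\cap\{c\le\beta\})=\emptyset$.*

**Proof.** The polytope $Q\cap\{c\le\beta\}$ is an $m$-lifting of $P\cap\{c\le\beta\}$. Its level-$d$ relaxation lies in $R_d(Q)\cap\{c\le\beta\}=\emptyset$. □

## 4. The level at which the best formulation reaches the convex hull

We now show that the factor in Theorem 3.2 is exact. The lower bound uses the polytope
$$P^*=\Big\{x\in[0,1]^n:\ \sum_j\big|x_j-\tfrac12\big|\le\tfrac{n-1}2\Big\}$$
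of Chvátal, Cook and Hartmann [7], whose rank is known to be $n$ (see [10]).

**Theorem 4.1.** *Every $P$ with $n$ binary variables has an $m$-lifting of rank at most $\lceil n/(m+1)\rceil$. For $P=P^*$, no $m$-lifting has smaller rank.*

**Proof.** Let $d=\lceil n/(m+1)\rceil$, and partition $\{1,\dots,n\}$ into possibly empty blocks $B_0,\dots,B_m$ of size at most $d$. For a vertex $\xi$ of $P$, put $y(\xi)=0$ if $\xi$ is integral on $B_1\cup\dots\cup B_m$. Otherwise let $y(\xi)$ be the $k$th unit vector, where $k\ge1$ is the first index for which $\xi$ is not integral on $B_k$. The convex hull $Q$ of the points $(\xi,y(\xi))$ is an $m$-lifting of $P$.

Consider any point of $R_d(Q)$. Fixing binary variables at $0$ or $1$ defines a face of $Q$. By (2), for each $k$, the point is therefore a convex combination of lifted vertices that are integral on $B_k$. For $k\ge1$ these all have $y_k=0$, so the point has $y=0$. In the combination for $k=0$, every vertex with positive weight must then have $y(\xi)=0$, and so is integral on all the blocks. Hence $R_d(Q)=Q_I$.

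The polytope $P^*$ contains no binary point, but it contains the midpoint of every edge of the cube. Let $F$ be a factor of degree $n-1$ and let $g$ be valid for $P^*$. The average of $Fg$ over $\{0,1\}^n$ is a positive multiple of the value of $g$ at such a midpoint, and is thus nonnegative. So $-1$ has no certificate of level $n-1$. If an $m$-lifting of $P^*$ has rank $d$, its level-$d$ relaxation is empty, and Theorem 3.2 gives $(m+1)d\ge n$. □

The lifting constructed above may have exponentially many constraints. The lower bound holds regardless of their number. Applying the theorem to $P^*$ in dimension $\min\{(m+1)d,n\}$ and padding, we also obtain
$$\Lambda(n,m,d)\ge\min\{(m+1)d,\,n\}. \tag{5}$$
Theorem 3.2 applies equally to any infeasible system of rank $\Omega(n)$. For each such system, the best $m$-lifting has rank $\Theta(\lceil n/(m+1)\rceil)$.

## 5. Recovering the first two levels after projection

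Applied to the certificate of a general valid function $c$, the elimination of Section 3 produces a certificate of $hc$ rather than of $c$. In this section we avoid the multiplier $h$ in two cases. By Lemma 2.1, it suffices to convert each certificate over $Q$ of a function $c(x,u)$ into a certificate over $P$.

**Theorem 5.1.** $\Lambda(n,m,1)=\min\{m+1,n\}$.

**Proof.** The lower bound is (5). For the upper bound, write a level-one certificate as
$$c=\sum_j\psi_j,\qquad\psi_j=x_jg_j+(1-x_j)g_j',$$
with $g_j$ and $g_j'$ valid for $Q$. Since $c$ does not involve $y$, the functions $g_j$ and $g_j'$ have the same vector $b_j$ of $y$-coefficients, and $\sum_jb_j=0$.

The extreme rays of the cone $\{\lambda\ge0:\sum_j\lambda_jb_j=0\}$ have at most $m+1$ nonzero entries. Hence the all-ones vector is a sum of vectors $\lambda$ in this cone, each with support $B$ of size at most $m+1$. For any such $\lambda$, and any factor $F$ on exactly the variables of $B$, we have $F\sum_j\lambda_j\psi_j=Fg$, where $g$ is valid for $Q$ and free of $y$. Summing over $F$ and $\lambda$ gives a certificate of level $m+1$ over $P$. □

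At level two, we arrange the terms of a certificate into cycles of a digraph on the literals, in the manner of the implication graph of [2]. We then cancel $y$ along each cycle by bisection.

**Theorem 5.2.** *For $n\ge2$, we have $\Lambda(n,1,2)\le2\lceil\log_2(n+1)\rceil+5$.*

**Proof.** Take a certificate of $c(x,u)$ over $Q$ whose factors all have degree exactly two. Set aside the terms that do not involve $y$. Write the others as $w_iF_ig_i$, where $w_i>0$ and $g_i$ has $y$-coefficient $s_i=\pm1$. Then
$$\sum_iw_is_iF_i=0. \tag{6}$$

*Step 1 (Forming couples).* If $F_i$ involves $x_j$ and $x_k$, the coefficient of $x_jx_k$ in $s_iF_i$ is $\pm1$. By (6), the two signs have equal total weight for each pair $\{j,k\}$. After splitting weights, we can therefore group the terms into couples $\{i,i'\}$ of equal weight, on the same two variables, for which $\varphi=s_iF_i+s_{i'}F_{i'}$ is affine. Put $\psi=F_ig_i+F_{i'}g_{i'}$.

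If $F_i=F_{i'}$, then $\psi=F_i(g_i+g_{i'})$ is free of $y$, and we set it aside. Otherwise $F_iF_{i'}=0$, and for suitable literals $\ell,\ell'$ on the two variables, either
$$\varphi=\ell\ell'-(1-\ell)(1-\ell')=\ell-(1-\ell')\qquad\text{or}\qquad\varphi=\pm\big(\ell\ell'+\ell(1-\ell')\big)=\pm\ell .$$
Thus $\varphi=\alpha-\beta$, where $\alpha$ and $\beta$ belong to the set $V$ consisting of the $2n$ literals and the constants $0$ and $1$. At least one of $\alpha,\beta$ is a literal. Once the two variables of the couple are fixed, $\psi$ is zero if $\alpha=\beta$. If $\alpha\ne\beta$, it is a function valid for $Q$ with $y$-coefficient $\alpha-\beta$.

*Step 2 (Forming cycles).* For each remaining couple, draw the arcs $\alpha\to\beta$ and $(1-\beta)\to(1-\alpha)$ on $V$. Give each arc half the weight of the couple and the label $\psi$. Let $\nu(\alpha)$ be the net weight leaving $\alpha$. By symmetry $\nu(1-\alpha)=-\nu(\alpha)$, so (6) reads
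$$\nu(1)+\sum_j\nu(x_j)(2x_j-1)=0 .$$
Hence $\nu=0$, and the weights decompose into directed cycles of length at most $2n+2$. It remains to find a certificate over $P$ for the sum of the labels on one cycle $\alpha_0,\alpha_1,\dots,\alpha_t=\alpha_0$.

*Step 3 (Pairing arcs).* Bisect the interval $[0,t]$ repeatedly at integer midpoints. This gives a binary tree of depth $\lceil\log_2t\rceil$ whose leaves are the arcs. Fix a binary $x$, and call $[i,j]$ *active* if $\alpha_i(x)\ne\alpha_j(x)$.

An active interval that is not a leaf has exactly one active half. Descending through active halves leads to an arc with $y$-coefficient $\alpha_i(x)-\alpha_j(x)$, which we call the *representative* of the interval. Whenever an inactive interval has two active halves, pair their representatives. These have opposite $y$-coefficients. Since the root is inactive, every active arc is paired exactly once, at its lowest inactive ancestor. If $\pi_{aa'}(x)$ indicates that the arcs $a$ and $a'$ are paired, then
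$$\sum_a\psi_a=\sum_{\{a,a'\}}\pi_{aa'}\,(\psi_a+\psi_{a'}).$$

The value of $\pi_{aa'}$ is determined by the $\alpha_i$ at the ends and midpoint of the smallest tree interval containing both arcs, and at the midpoints on the two paths down to them. These are at most $2\lceil\log_2t\rceil+1$ positions, and they include the ends of both arcs. At most two further variables determine $\psi_a$ and $\psi_{a'}$. Expand $\pi_{aa'}$ into factors $F$ on all these variables. For each such $F$, we have $F(\psi_a+\psi_{a'})=Fg$ with $g$ valid for $Q$ and free of $y$. The degree of $F$ is at most $2\lceil\log_2(2n+2)\rceil+3$, as required. □

## 6. Problems on which one continuous variable saves many levels

All the examples in this section come from one construction. Let $\Phi$ be a set of factors in $x_1,\dots,x_N$, of degree at most $d$, for which
$$\sum_{G\in\Phi}M_GG=1+\sigma, \tag{7}$$
where $M_G\ge0$ and $\sigma$ is a junta of degree $d$. For $G\in\Phi$, let $\delta_G(x)$ be the sum of $1-\ell$ over the literals $\ell$ of $G$. At a binary point, $\delta_G=0$ if $G=1$, and $\delta_G\ge1$ otherwise.

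Introduce further binary variables $z_1,\dots,z_K$ and an integer $r$ with $1\le r\le K/2$. Write $|z|=\sum_iz_i$. With all variables in $[0,1]$, define
$$\begin{aligned}
P&=\{(x,z):\ |z|\le r+K\delta_G(x)\ \text{ for all }G\in\Phi\},\\
Q&=\{(x,z,y):\ |z|\le r+Ky,\ \ y\le\delta_G(x)\ \text{ for all }G\in\Phi\}.
\end{aligned}\tag{8}$$
Taking $y=\max\{0,(|z|-r)/K\}$ shows that $Q$ is a $1$-lifting of the pure zero–one formulation $P$.

**Lemma 6.1.** (a) *$Q$ has rank at most $d$, and $P_I=\{(x,z)\in[0,1]^{N+K}:|z|\le r\}$.*

(b) *If $P$ has rank $D<r$, then there is an identity*
$$1=\sum_T\lambda_TT,\qquad\lambda_T>0, \tag{9}$$
*in which each $T$ is a factor in $x$, of degree at most $D$, that is a multiple of some $G\in\Phi$.*

**Proof.** Since $G\delta_G=0$, identity (7) gives the level-$d$ certificate
$$-y=\sigma y+\sum_GM_GG(\delta_G-y).$$
Hence $R_d(Q)$ lies in the part of the cube where $y=0$ and $|z|\le r$. This is an integral polytope contained in $Q$, and (a) follows.

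For (b), Lemma 2.1 gives
$$r-|z|=\sum_{T,G}\lambda_{T,G}\,T\,(r+K\delta_G-|z|)+\sigma',$$
where $\lambda_{T,G}>0$, each $T$ is a factor in $(x,z)$ of degree at most $D$, and $\sigma'$ is a junta of degree $D+1\le r$. At a binary point with $|z|=r$, all terms on the right are nonnegative, so all vanish. Any assignment to at most $r$ of the $z_i$ extends to one with $|z|=r$. Therefore $\sigma'=0$, and $T\delta_G=0$ identically in every term. The latter says that $T$ is a multiple of $G$. Setting $z=0$ and dividing by $r$ gives (9). □

Our first choice of $\Phi$ is the induction principle, for which Buss and Pitassi [6] proved a logarithmic Nullstellensatz degree bound. The positivity in (9) allows a short direct argument.

**Theorem 6.2.** *For $n\ge3$, some polytope in $[0,1]^n$ of rank at least $\log_2(n/3)$ has a $1$-lifting of rank at most two. Consequently $\Lambda(n,1,2)=\Theta(\log n)$.*

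**Proof.** Let $N=\lfloor n/3\rfloor$, $r=N$ and $K=2N$. Take
$$G_0=1-x_1,\qquad G_j=x_j(1-x_{j+1})\quad(1\le j<N),\qquad G_N=x_N.$$
Then $\sum_jG_j=1+\sum_{j<N}(1-x_j)x_{j+1}$, so (7) holds with $d=2$.

Let $D$ be the rank of $P$. We claim that $2^D\ge N+1$. This is clear if $D\ge N$. Otherwise, assign each $T$ in (9) to one $G_j$ of which it is a multiple. At the point with $j$ ones followed by $N-j$ zeros, only $G_j$ is nonzero. So the terms assigned to each $G_j$ have total weight at least one. Averaging (9) over the cube gives $1\ge(N+1)2^{-D}$, proving the claim. Padding and Theorem 5.2 finish the proof. □

For level three we use a bipartite graph of *pigeons* and *holes*, with a variable $x_e$ for each edge. Let $\Phi$ consist of $\prod_{e\ni i}(1-x_e)$ for each pigeon $i$, and of $x_ex_f$ for each two edges at a common hole. We need the following result of [1]. The stated form is [11, Theorem 3.8], with the variables grouped by holes.

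> Suppose that $\kappa>0$ and that, for every set $A$ of at most $s$ pigeons, at least $\kappa|A|$ holes have exactly one neighbour in $A$. Then every polynomial calculus refutation of the equations $G=0$, $G\in\Phi$, has degree greater than $\kappa s/2$.

An identity (9) is a Nullstellensatz refutation, and hence gives a polynomial calculus refutation, of degree at most $D$. The fact that these formulas nevertheless satisfy (7) with constant degree is well known (see [3]).

**Theorem 6.3.** *There are polytopes in $[0,1]^n$ of rank $\Omega(n)$ that have a $1$-lifting of rank at most three. Both the polytope and the lifting have $O(n)$ constraints. Consequently $\Lambda(n,m,d)=\Theta(n)$ for all $m\ge1$ and $d\ge3$.*

**Proof.** Let $k=\lfloor n/5\rfloor$ be large, and put $s=\lfloor2^{-28}k\rfloor$. Join $k$ pigeons to $k$ holes by three independent, uniformly random perfect matchings, merging parallel edges. For $1\le a\le s$ and $b=\lfloor7a/4\rfloor$, the probability that some $a$ pigeons have at most $b$ neighbours is at most
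$$\binom ka\binom kb\Big(\frac bk\Big)^{3a}\le\Big(\frac{ek}a\Big)^ae^{7a/4}\Big(\frac{7a}{4k}\Big)^{5a/4}\le\Big[32\Big(\frac ak\Big)^{1/4}\Big]^a\le4^{-a}.$$
We may thus fix a graph in which every $a\le s$ pigeons have more than $7a/4$ neighbours. They meet at most $3a$ edges, so more than $a/2$ holes have exactly one neighbour among them. When $a=1$, there are at least two such holes. Now delete one hole. At least $\max\{1,\lfloor a/2\rfloor\}\ge a/3$ such holes remain, so the cited result applies with $\kappa=1/3$.

For each pigeon $i$ and each hole $j$, the functions
$$\prod_{e\ni i}(1-x_e)+\sum_{e\ni i}x_e-1\qquad\text{and}\qquad1-\sum_{e\ni j}x_e+\sum_{\{e,f\}\text{ at }j}x_ex_f$$
are nonnegative and involve at most three variables. The second equals $(t-1)(t-2)/2$ when $t$ of its variables are one. Summing over the $k$ pigeons and $k-1$ holes gives $\sum_GG-1$. Hence (7) holds with $d=3$.

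Take $r=k$ and $K=2k$ in (8). There are at most $5k\le n$ binary variables and $O(n)$ constraints. By Lemma 6.1, $Q$ has rank at most three, while $P$ has rank at least $\min\{k,s/6\}=\Omega(n)$. Padding completes the proof. □

The preceding theorems concern exactness. We next show that projection can also destroy the quality of the bound. We use [8, Theorem 1]:

> There are $N$-variate formulas in conjunctive normal form that have resolution refutations of constant width, but for which every Sherali–Adams refutation of degree $N^{o(1)}$ requires coefficients of magnitude $\exp(N^{\Omega(1)})$.

Here each clause is represented by the factor $G$ that equals one where the clause fails. A Sherali–Adams refutation is an identity $\sum_Gq_GG=1+\sigma$, with real polynomials $q_G$ and a junta $\sigma$.

**Theorem 6.4.** *There is a constant $d_0$ with the following property. For any positive integer function $D=N^{o(1)}$ and infinitely many $N$, there is a polytope $P\subseteq[0,1]^{2N}$, with polynomially many constraints, such that*

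(a) *$P$ has a $1$-lifting of rank at most $d_0$;*

(b) *the sum of the last $N$ variables has maximum $D+2$ over $P_I$, and maximum $(1-o(1))N$ over $R_D(P)$.*

**Proof.** Take the cited formulas, with refutations of width $w$. Discard the unused clauses, and let $\Phi$ consist of the factors of the remaining ones. If a clause with factor $G$ is the resolvent of clauses with factors $G'$ and $G''$, then $G'+G''-G$ is a nonnegative function of at most $2w$ variables. Induction along the refutation gives (7) with $d_0=2w$. Use (8) with $K=N$ and $r=D+2$. Lemma 6.1(a) gives (a) and the first assertion of (b).

Let $\eta\ge0$ be the minimum of $L(\sum_GG)$ over linear functionals $L$ with $L(1)=1$ that are nonnegative on all factors in $x$ of degree at most $D+w$. Fix a minimizing $L$. By linear programming duality, $\sum_GG-\eta$ is a junta of degree $D+w$. Averaging over the cube bounds its weights by $2^{D+w}|\Phi|$. If $\eta>0$, division by $\eta$ gives a refutation with coefficients at most $N^{O(D)}/\eta$. The cited theorem therefore gives $\eta\le\exp(-N^{\Omega(1)})$, and so
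$$\varepsilon=N^{D+1}\eta=o(1).$$

Let $\mathbb E$ denote expectation when $x$ is uniform and each $z_i$ is independently one with probability $1/N$. Define
$$L^*(f)=(1-\varepsilon)\,L\big(f(x,\mathbf 1)\big)+\varepsilon\,\mathbb Ef .$$
Then $L^*(1)=1$, and $L^*$ satisfies (1) at level $D$ for the bound constraints.

Let $T$ be a factor in $(x,z)$ of degree $D$, and let $g=r+N\delta_G-|z|$. We have $\mathbb ET\ge N^{-D}$, and the conditional mean of $|z|$ given $T=1$ is at most $D+1$. Thus $\mathbb E(Tg)\ge N^{-D}$.

Next put $T'=T(x,\mathbf 1)$. Both $T'(\delta_G-1+G)$ and $(1-T')G$ are nonnegative functions of at most $D+w$ variables. Hence
$$L\big(T'g(x,\mathbf 1)\big)\ge N\,L\big(T'(\delta_G-1)\big)\ge-N\,L(T'G)\ge-N\,L(G)\ge-N\eta .$$
It follows that $L^*(Tg)\ge\varepsilon N^{-D}-N\eta=0$. So $L^*$ is feasible at level $D$, and $L^*(|z|)\ge(1-\varepsilon)N$. □

By Corollary 3.3, adding the single constraint $|z|\ge r+1$ to this same polytope $P$ makes level $2d_0$ empty. Thus, on these problems, it matters greatly whether the objective function takes part in the reformulation step.

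## 7. An extension and a remaining question

*Extension: Semidefinite multipliers*

Replace the factors in (3) by squares $q(x)^2$, with $q$ of degree at most $d$, and call the result a *square certificate of degree $d$*. The continuous variables still enter linearly. The proof of Theorem 3.2 uses only that the multipliers include $1$ and are closed under products, with degrees adding. Hence a square certificate of $-1$ of degree $d$ over an $m$-lifting yields one of degree $(m+1)d$ over $P$.

Now consider
$$P=\{x\in[0,1]^n:\ \delta_G(x)\ge2^{-n}\text{ for all factors }G\text{ of degree }n\},$$
which has no binary point. Such slightly cropped cubes are known to be hardest for the Lasserre hierarchy [9], and the estimate we need is short. Let $\deg q<n$, and let $\xi$ be the binary point at which $G=1$. The alternating sum of $q$ over the cube vanishes, so the Cauchy–Schwarz inequality gives
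$$q(\xi)^2\le(2^n-1)\sum_{x\ne\xi}q(x)^2 .$$
It follows that $\sum_xq(x)^2(\delta_G(x)-2^{-n})\ge0$. Summing over the cube therefore rules out a square certificate of $-1$ of degree $n-1$ over $P$.

Every $m$-lifting of this $P$ consequently needs degree at least $\lceil n/(m+1)\rceil$. Since each factor is its own square, the lifting in Theorem 4.1 attains this degree. Semidefinite multipliers in the binary variables thus leave the worst-case level unchanged.

*The second level with several continuous variables*

Our results determine the order of $\Lambda(n,m,d)$ except when $d=2$ and $m\ge2$. For fixed $m\ge2$, we have shown only that $\Lambda(n,m,2)$ lies between $\Omega(\log n)$ and $n$. The cycle decomposition in Theorem 5.2 depends on the $y$-coefficients being scalars, and we do not know whether a polylogarithmic bound holds even for $m=2$.
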